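# Delay Scaling of Robotic Message Ferrying under Coarse-Grained Backpressure Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coarse-grained backpressure message ferrying (CBMF) matches $N$ robots to the sources and sinks of $K$ flows once per epoch, without knowing the arrival rates. We ask when its delay stays bounded as the network grows. We consider constant fluid arrivals, an empty initial state and finite velocity, and we measure delay as average backlog divided by arrival rate. For $N=\lfloor\beta K\rfloor$ and load at most $\rho<1$, we settle the question in the worst case over node placements, rate vectors and tie-breaking. If $\beta=2$, or if $\beta\ge1$ and $\rho\le1/2$, all data is delivered within three epochs. In every other case the delay is $\Omega(K)$, on instances where a simple rate-oblivious policy has delay $O(1)$. The linear order is tight when the total traffic is proportional to $K$ and the robots are fast enough for the given $\beta$. For $K=2N$ and load just below $0.9$, we also give a network in which the delay is at least $0.8(N-1)$ epochs however ties are broken, provided nothing is collected in the first epoch. Such a network exists at every finite velocity.

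## I. Introduction

Grossglauser and Tse [1] showed that mobile relays can provide constant throughput per flow, at the price of a delay that grows with the network. Wang, Gasparri and Krishnamachari [2] observed that controlled mobility removes this price. When the arrival rates are known, a fleet proportional to the number of flows gives constant throughput and bounded delay together. For unknown rates they proposed CBMF, an application of backpressure scheduling [3]. They analyzed its stability and computed its delay for one flow and two robots. Their journal version [4] also studies the delay of a homogeneous network.

This paper asks whether CBMF retains the bounded delay that motivates controlled mobility. Every route has only two hops, which suggests that it should. However, each robot has a queue for each flow, and CBMF prefers to load a flow onto a robot that holds little of it. If a little data is left on board after each trip, this preference spreads the leftovers over all $NK$ queues.

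For every fixed ratio $N/K$ and every load bound below one, we determine whether this can happen in the fluid model started empty. Delay is bounded with two robots per flow, and with at least one robot per flow up to half load. Everywhere else the worst-case delay grows at least linearly in $K$. In particular, above half load, removing one robot from a fleet of $2K$ raises the worst-case delay from at most two epochs to $\Omega(K)$ epochs.

The worst case ranges over placements, rate vectors (zero rates included) and choices among maximum-weight allocations. Two of our three lower bounds select these choices adversarially. The remaining one, which needs $K\ge 2N$ and load near $0.9$, holds for all choices made after the first epoch. We also prove a matching upper bound for most fleet sizes, and show that the growth comes from the algorithm and not from the instances.

## II. Problem Formulation

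We use the model of [2] in the continuous-time form in which that paper analyzes delay. There are $K$ flows, each with a static source and sink, and $N\le2K$ robots. The $2K$ static nodes lie in a set of diameter at most $d>0$. There is no interference, and nodes may share a location. Fluid arrives at source $i$ at a constant rate $\lambda_i\ge0$. A flow of rate zero is called *silent*.

Epochs have length $T$ and are numbered from $0$. We write $a_i=\lambda_iT$. Initially all queues are empty and each robot stands at a node. In each epoch the robots are allocated to distinct nodes. A robot travels straight to its node at velocity $v$, where $vT>d$, and communicates with that node throughout the epoch.

The link rate at distance $s$ is $R(s)$ in either direction, where $R$ is positive, continuous and strictly decreasing. A robot that starts at distance $s$ from its node can therefore transfer
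$$
\mu(s)=\int_0^T R\big((s-vt)^+\big)\,dt
$$
in the epoch. This function is continuous and strictly decreasing on $[0,d]$. Put $c=\mu(d)$ and $\mu_0=\mu(0)$, so that $(1-\frac{d}{vT})\mu_0\le c<\mu_0$.

At the start of an epoch, let $x_i$ be the backlog at source $i$ and let $y_{ij}$ be the backlog of flow $i$ on robot $j$. If robot $j$ is sent to sink $i$ from distance $s$, it delivers $\min\{y_{ij},\mu(s)\}$. If it is sent to source $i$ and $a_i\le c$, it collects $\min\{x_i+a_i,\mu(s)\}$. Indeed, the link rate never falls during an epoch, so its average over any final part of the epoch is at least $c/T\ge\lambda_i$. A source that is empty at some moment of the epoch is thus empty at its end.

We say that the *load* is at most $\rho$ if
$$
a_i\le\rho c\quad\text{for all } i,\qquad \sum_i a_i\le\frac{\rho cN}{2}. \tag{1}
$$
Throughout, $0<\rho<1$. Every rate vector in the inner bound $\Lambda_{IB}(v,T)$ of [2] satisfies (1) for some such $\rho$.

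CBMF gives robot $j$ the weight $x_i-y_{ij}$ at source $i$ and the weight $y_{ij}$ at sink $i$. It chooses an allocation of maximum total weight. A *run* is any sequence of such choices. If $Q(t)$ is the total backlog at time $t$, the average backlog and the delay of a run are
$$
\bar Q=\limsup_{t\to\infty}\frac1t\int_0^tQ(\tau)\,d\tau,\qquad D=\frac{\bar Q}{\sum_i\lambda_i}.
$$
This is the Little's-law measure used in [2]. We exclude the case in which all flows are silent.

We will recognize CBMF allocations in two ways. For the first, define the *value* of a node as the largest weight that any robot has at it. Call an allocation *ideal* if it occupies $N$ nodes of largest value, each with a robot that attains the value.

**Lemma 1.** *If an ideal allocation exists, the maximum-weight allocations are exactly the ideal ones.*

*Proof.* The weight of an allocation is at most the sum of the $N$ largest values, with equality exactly when it is ideal. ∎

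The second is linear programming duality for the assignment problem. The maximum weight equals the minimum of $\sum_ju_j+\sum_i(p_i+q_i)$ over real $u_j$ and nonnegative $p_i,q_i$ such that
$$
u_j+p_i\ge x_i-y_{ij},\qquad u_j+q_i\ge y_{ij}\qquad\text{for all } i,j. \tag{2}
$$
For an optimal allocation and optimal prices, equality holds in (2) on every allocated pair.

## III. Bounded Delay with at Least One Robot per Flow

Suppose every load is delivered in full in the epoch after it is collected. Then each flow needs attention at only one of its two nodes at a time, and one robot per flow is enough to keep this going.

**Theorem 1.** *Under every placement and in every run of CBMF, all data is delivered*

*(a) within time $3T$ of its arrival, if $N\ge K$ and $a_i\le c/2$ for all $i$;*

*(b) within time $2T$ of its arrival, if $N=2K$ and $a_i\le c$ for all $i$.*

*Proof.* We show by induction that at the start of each epoch after epoch $0$, every non-silent flow $i$ is in one of two states.

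1. Its source was served in the last epoch and $x_i=0$. Only the robot that served it holds data of flow $i$, in an amount in $(0,c]$.
2. Its source was not served in the last epoch, $x_i=a_i$, and no robot holds data of flow $i$.

This is true after epoch $0$. Suppose it is true now. Each non-silent flow has exactly one node of positive value: its sink in state 1, or its source in state 2.

Send each loaded robot to its sink. Since $N\ge K$, there are enough empty robots for all sources of positive value. Send any further robots, which are empty, to other nodes, where they attain the value zero. This allocation is ideal.

By Lemma 1, every CBMF allocation sends each loaded robot to its sink and serves each nonempty source. All loads are therefore delivered. A served source offers at most $2a_i\le c$ in case (a). In case (b) every source is served in every epoch, so it offers $a_i\le c$. In both cases it is emptied by an empty robot, which completes the induction.

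Data is thus collected in the epoch of its arrival or, in case (a), in the next one. It is delivered in the epoch after its collection. ∎

Part (b) is the alternating schedule that [2] describes for two robots per flow. We include it to complete the classification.

## IV. Linear Delay

The constructions in this section use classes of identical flows. We write $A{\uparrow}$ for an epoch in which the sources of class $A$ are served, and $A{\downarrow}$ for one in which its sinks are served.

### A. An Example That Does Not Depend on Ties

A robot that makes a short trip to a source and then a long trip to the sink can collect more than it can deliver. We first build a network that forces CBMF to do this repeatedly.

Call a class of $N$ flows *layered* if its sources have a common backlog $x$ and its $N\times N$ matrix $(y_{ij})$ equals $\sum_{\ell=1}^Ng_\ell P_\ell$, where the $P_\ell$ are permutation matrices that sum to the all-ones matrix. The numbers $g_\ell$ are its *levels*. Its sources have value $x-\min_\ell g_\ell$, and its sinks have value $\max_\ell g_\ell$.

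**Lemma 2.** *Suppose the sources (respectively, sinks) of a layered class have strictly larger value than all other nodes. Then CBMF sends all robots to them. If the robots transfer equal amounts, the class remains layered, and only one lowest (respectively, highest) level changes.*

*Proof.* A permutation $P_\ell$ of extreme level is an ideal allocation. By Lemma 1, CBMF chooses a perfect matching in the union of the permutations of that level. This union is a regular bipartite graph, and it remains regular when the matching is removed. By König's theorem, a regular bipartite graph is a disjoint union of perfect matchings. We may therefore take the chosen matching to be one of the $P_\ell$. ∎

Choose any $d'<d$ with $\mu(d')\le1.02\,c$. Put all sources at the origin. On one ray, put the sinks of $N$ flows (class $A$) at distance $d$, and the sinks of $N$ other flows (class $B$) at distance $d'$. Any further flows are silent, with sinks at either location.

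**Theorem 2.** *Let $K\ge2N$. For this placement there are rates for classes $A$ and $B$, in the ratio $9:7$ and with load between $8/9$ and $9/10$, such that every run of CBMF that collects no data in epoch $0$ has*
$$
D\ge0.8\,(N-1)\,T.
$$

*Proof.* Take a small irrational $\eta>0$, and choose the unit of data so that $c=36-\eta$. Write $\mu(d')=36+\kappa$. As $\eta\to0$, $\kappa$ tends to a limit in $(0,0.72]$. We may thus assume
$$
0<\eta\le\kappa/10,\qquad\kappa<1.
$$
Let $a_i=9$ in class $A$ and $a_i=7$ in class $B$. The load is $32/c$, which lies in the stated range.

We follow the source backlogs $(x_A,x_B)$ at the starts of epochs. In every step below, the indicated nodes have strictly largest value, so Lemma 2 applies and both classes stay layered. Epochs $1$ to $4$ are
$$
(9,7)\xrightarrow{A\uparrow}(0,14)\xrightarrow{A\downarrow}(9,21)\xrightarrow{B\uparrow}(18,0)\xrightarrow{B\downarrow}(27,7).
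$$
The winning values are $9,18,21,28$, and both loads are delivered in full.

We divide the rest of the run into rounds. A round starts with the robots at the $B$ sinks, no $B$ data on board, and source backlogs $(27+r,7)$. Let $m$ and $M$ be the lowest and highest levels of class $A$ at that moment. Initially $r=m=M=0$. We will verify that every round starts with
$$
0\le r\le9+\eta,\qquad M<13.6, \tag{3}
$$
and falls under one of the following two cases.

*Case 1: $m+M<27+r$.* With $r'=(r-\kappa)^+$, the round is
$$
(27+r,7)\xrightarrow{A\uparrow}(r',14)\xrightarrow{A\downarrow}(9+r',21)\xrightarrow{B\uparrow}(18+r',0)\xrightarrow{B\downarrow}(27+r',7).
$$
The first winning value is $27+r-m>\max\{M,7\}$. The robots come from distance $d'$, so each collects $36+\min\{r,\kappa\}$. The second winning value is at least $36$, and each robot delivers $36-\eta$. The net effect is to raise one lowest level by $\eta+\min\{r,\kappa\}$, which leaves all levels below $15$. The last two winning values are $21>9+r'$ and $28>18+r'$. The $B$ load of $28$ is delivered in full.

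*Case 2: $r=0$ and $m+M>27$.* The round is
$$
\begin{aligned}
(27,7)&\xrightarrow{A\downarrow}(36,14)\xrightarrow{A\uparrow}(9+\eta,21)\xrightarrow{A\downarrow}(18+\eta,28)\\
&\xrightarrow{B\uparrow}(27+\eta,0)\xrightarrow{B\downarrow}(36+\eta,7).
\end{aligned}
$$
The winning values are $M,36,c,28,35$. The first step empties one highest level. The robots then come from distance $d$, so they collect exactly $c$ into the emptied queues and deliver all of it. The $B$ load of $35$ is collected and delivered in full. The net effect is that one level becomes $0$ and $r$ becomes $9+\eta$. Every other level is at least $m>27-M>13.4$.

We now check (3) and the case distinction by induction. After a Case 2 round, consider the next $k=\lceil(9+\eta)/\kappa\rceil$ rounds. During them the emptied level is at most
$$
9+\eta+k\eta\le9.1+0.91+0.1<10.2.
$$
It therefore remains the lowest level, and $m+M<27$. All $k$ rounds fall under Case 1. They end with $r=0$ and with this level equal to $9+(k+1)\eta$.

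It follows that whenever $r=0$, each level is $j\eta$ or $9+j\eta$ for an integer $j\ge0$. Since $\eta$ is irrational, $m+M\ne27$, so one of the two cases applies. In Case 1 with $r=0$ we have $m<13.5$, and the new level $m+\eta$ is below $13.6$. This completes the induction.

Each Case 1 round increases the sum of the levels by at least $\eta$. By (3), a Case 2 round must eventually occur. From then on at least $N-1$ levels exceed $13.4$ at all times, because Case 1 only raises a lowest level, while Case 2 lowers one level and occurs only when all exceed $13.4$.

Each level accounts for $N$ queues, so $\bar Q\ge13.4\,N(N-1)$. Since $\sum_i\lambda_i=16N/T$, the bound follows. ∎

**Remark 1.** All weights are zero in epoch $0$, so the condition on that epoch only asks that the robots not begin at an active source. If $K\ge4N$, the bound applies to any deterministic tie-breaking rule that does not know the rates. Place at least $2N$ sinks at each of the two distances. The rule's first allocation serves at most $N$ sources, and we choose both classes among the other flows.

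**Remark 2.** The constant $0.8$ does not depend on $v$, although the rates do. For fixed rates, the delay is very sensitive to velocity. If $v$ is raised just enough that $\mu(d)\ge36$, the four-epoch round leaves nothing on board, and all data is delivered within $5T$. The required increase is arbitrarily small when $\eta$ is small.

### B. Fewer Robots than Flows

At light load a robot can always unload in one visit, so a different mechanism is needed. We use three classes of flows that normally keep the largest value at $14$ or more, but let it fall to $10$ for one epoch when a tie is resolved in a certain way. A slow fourth class is collected during these falls. Each of its loads is slightly larger than the last, so the earlier loads are never worth delivering.

**Theorem 3.** *Let $n=\min\{N,\lfloor(K-N)/3\rfloor\}\ge3$. For every placement and every $\rho\in(0,1)$, there are rates of load at most $\rho$ with $\sum_ia_i\ge\rho cN/6$, and a run of CBMF, such that*
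$$
D\ge nT/12.
$$

*Proof.* Choose the unit of data so that $\rho c=60$, and put $\varepsilon=1/(8N)$. Take four classes $A,B,C,V$ of $n$ flows each, with $a_i=5,3,2,\varepsilon$ respectively. Take $N-n$ *background* flows with $a_i=30$. The remaining flows are silent. Then $10N\le\sum_ia_i\le30N$, and (1) holds. No transfer below exceeds $60<c$, so every service empties the queue served, whatever the placement.

In epoch $0$, send all robots to sinks. Afterwards $N-n$ robots collect the background flows in odd epochs, at value $30$, and deliver them in even epochs, at value $60$. The other $n$ robots form the *crew*. In each epoch the crew serves all sources or all sinks of one class.

Each entry below gives $(x_A,x_B,x_C)$, the crew's action, and the value of the nodes it serves. Epochs $1$ to $4$ are
$$
(5,3,2)\,A{\uparrow}\,5;\quad(0,6,4)\,A{\downarrow}\,10;\quad(5,9,6)\,B{\uparrow}\,9;\quad(10,0,8)\,B{\downarrow}\,12.
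$$
Epoch $5$ then starts in the *base state*, with backlogs $(15,3,10)$ and no $A$, $B$ or $C$ data on board. Each of the following loops leads from the base state back to it.

| Step | Short loop | Long loop |
|---|---|---|
| 1 | (15, 3, 10) A↑ 15 | same |
| 2 | (0, 6, 12) A↓ 20 | same |
| 3 | (5, 9, 14) C↑ 14 | same |
| 4 | (10, 12, 0) C↓ 16 | same |
| 5 | (15, 15, 2) A↑ 15 | (15, 15, 2) B↑ 15 |
| 6 | (0, 18, 4) A↓ 20 | (20, 0, 4) A↑ 20 |
| 7 | (5, 21, 6) B↑ 21 | (0, 3, 6) A↓ 25 |
| 8 | (10, 0, 8) B↓ 24 | (5, 6, 8) B↓ 18 |
| 9 | | (10, 9, 10) **serve V** |
| 10 | | (15, 12, 12) A↑ 15 |
| 11 | | (0, 15, 14) A↓ 20 |
| 12 | | (5, 18, 16) B↑ 18 |
| 13 | | (10, 0, 18) B↓ 21 |
| 14 | | (15, 3, 20) C↑ 20 |
| 15 | | (20, 6, 0) C↓ 22 |
| 16 | | (25, 9, 2) A↑ 25 |
| 17 | | (0, 12, 4) A↓ 30 |
| 18 | | (5, 15, 6) B↑ 15 |
| 19 | | (10, 0, 8) B↓ 18 |

Except in step 9, the listed value lies in $[14,30]$ and is largest among the nodes of $A$, $B$ and $C$. In step 9 those nodes have value at most $10$. Unserved background and silent nodes have value at most zero. Every allocation in the loops is therefore ideal provided that:

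(i) all $V$ nodes always have value at most $13$; and

(ii) in each step 9, the crew attains the largest value among the $V$ nodes, and this value is at least $10$.

The allocations in epochs $1$ to $4$ are ideal too, since the $V$ nodes then have value at most $4\varepsilon$.

A collection from $V$ that takes $\tau$ epochs' worth of arrivals into empty robot queues has weight $\varepsilon(\tau-1)$ per robot and loads $\varepsilon\tau$. By inserting short loops beforehand, we can place $\tau$ in any prescribed set of eight consecutive integers larger than $38$. This remains true if one extra long loop is run between collections.

*First phase.* Form $G=\lfloor N/n\rfloor$ disjoint groups of $n$ robots, and let $h=2\lfloor(n-1)/2\rfloor$. Each group in turn acts as the crew for $h$ long loops and the short loops that precede them. Since $h$ is even, each turn ends in the base state at the start of an odd epoch. The robots then hold only $V$ data, so the next group can take over.

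Index the robots of each group, and the flows of $V$, by the integers modulo $n$. In its $k$th long loop, $1\le k\le h$, the group sends robot $i$ to source $i+k$ of $V$. No robot collects the same flow twice. For the $\ell$th collection overall, where $1\le\ell\le Gh\le N$, arrange that
$$
80N+8(\ell-1)<\tau_\ell\le80N+8\ell.
$$
Its loads lie in $(10,11]$. Its weight $\varepsilon(\tau_\ell-1)$ is at least $10$ and at least every earlier load. Thus (i) and (ii) hold.

*Second phase.* The last crew repeats the following forever. Robot $i$ collects flow $i$ of $V$, of which it holds nothing, with $96N<\tau\le96N+8$. The crew then runs another long loop at once and delivers these loads in step 9. Both actions have weight in $[12,13]$, which exceeds every load of the first phase and, at the delivery, the source backlog $18\varepsilon$. Again (i) and (ii) hold.

By Lemma 1 this is a run of CBMF. It never delivers the $Ghn\ge Nn/4$ loads of the first phase. Hence $\bar Q\ge2.5\,Nn$, while $\sum_i\lambda_i\le30N/T$. ∎

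This proof does not use travel times, so Theorem 3 also holds for infinitely fast robots.

### C. Load Above One Half

Above half load, a source that is skipped once can offer more than $c$. One robot short of $2K$ is enough to allow such a skip.

**Theorem 4.** *Let $5\le N<2K$ and $\rho>1/2$. Put $n=\lfloor N/5\rfloor$ and $\eta=\min\{\mu_0-c,\,(2\rho-1)c,\,c/3\}>0$. There are a placement, rates of load at most $\rho$ with $\sum_ia_i\ge nc$, and a run of CBMF such that*
$$
D\ge\frac{3\eta}{4c}\,nT.
$$

*Proof.* Take $2n$ active flows with $a_i=a=(c+\eta)/2$, and let the rest be silent. Then (1) holds and $\eta\le a/2$. Put the active sinks at one point at distance $d$ from the origin, and all other nodes at the origin. Call $n$ of the active flows *targets* and the other $n$ *decoys*. Call $n$ of the robots *holders*. A load is *fresh* if it was collected in the previous epoch.

A *default epoch* is as follows. Each robot with a fresh load goes to the sink of that load. Each active source receives an empty non-holder. The remaining robots *park* at nodes of silent flows. There are at least $4n$ non-holders and at most $2n$ fresh loads, so there are enough robots for the sources. Non-holders will only collect the amount $a\le c$, and they deliver it in full.

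In epoch $0$, serve the active sources with non-holders and place the other robots anywhere. Then, for each target $k$ and holder $j$ in turn, run three epochs that differ from the default as follows.

1. Source $k$ is left unattended. The $n-1$ holders other than $j$ replace the non-holders at $n-1$ decoy sources. Holder $j$ parks.
2. Holder $j$ serves source $k$. It starts at the origin, so it collects $2a=c+\eta\le\mu_0$. The other holders deliver their decoy loads.
3. This is a default epoch. Holder $j$ delivers $c$ and keeps a *residue* $\eta$.

After all $n^2$ pairs, use default epochs forever. From epoch $1$ on, at least $4n-1$ active nodes are occupied. The number of parked robots is then at most $N-4n+1\le2K-4n$, so there is room for them.

It remains to show that each allocation has maximum weight. In (2), take $p_i=x_i$. Let $u_j$ be half the fresh load of robot $j$, and let $q_i$ be half the fresh load of flow $i$, each being zero if there is no such load.

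The source constraints clearly hold. A nonzero $y_{ij}$ is either a fresh load or a residue. For a fresh load, the sink constraint is an equality. For a residue we have $q_i\ge a/2\ge\eta$, except when $i=k$ in the second of the three epochs. In that epoch every robot with a residue of flow $k$ carries a fresh decoy load, so its own price is $a/2\ge\eta$.

The prices are therefore feasible. Their sum is $\sum_ix_i$ plus the sum of the fresh loads. This is exactly the weight of our allocation, since every nonempty source is served by a robot holding none of its flow. The allocation is thus optimal.

The $n^2$ residues are never delivered. Hence $D\ge Tn^2\eta/(2na)=Tn\eta/(c+\eta)\ge 3nT\eta/(4c)$. ∎

## V. Upper Bounds

### A. Backlog under CBMF

We use the quadratic Lyapunov method [3], [5]. The stability argument in [2] replaces all link rates by a constant lower bound. With the actual rates an extra term appears. When $N>K$, a robot may be forced onto a source where its weight is negative, and a faster link then increases the drift. The dual prices control this term.

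**Theorem 5.** *Suppose that the load is at most $\rho$ and $N<(1+c/\mu_0)K$. Put*
$$
\gamma=\min\Big\{1-\rho,\ \frac{(\mu_0+c)K-\mu_0N}{cN}\Big\}.
$$
*Then every run of CBMF satisfies $\bar Q\le5NK\mu_0^2/(\gamma c)$.*

*Proof.* Let $L=\frac12\big(\sum_ix_i^2+\sum_{i,j}y_{ij}^2\big)$. In a given epoch, let $w_j$ be the weight of robot $j$ at its node, and let $\mu_j\in[c,\mu_0]$ be the amount it can transfer. Squaring the queue updates gives
$$
\Delta L\le B+\sum_ia_ix_i-\sum_j\mu_jw_j,\qquad B=\tfrac12\sum_ia_i^2+N\mu_0^2\le\tfrac54N\mu_0^2. \tag{4}
$$
Take optimal prices in (2). Put $W=\sum_jw_j$, $u=\min_ju_j$ and $z_i=2u+p_i+q_i$. Adding the two constraints in (2) for a robot of price $u$ gives $x_i\le z_i$. Also $w_j\ge u_j\ge u$. Let $Q$ be the backlog at the start of the epoch.

*Case 1: $u\ge0$.* Here $\sum_j\mu_jw_j\ge cW$. By (1),
$$
\sum_ia_ix_i\le\rho c\Big(Nu+\sum_i(p_i+q_i)\Big)\le\rho cW.
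$$
Hence $\Delta L\le B-\gamma cW$. Moreover, since $N+1\le3K$,
$$
Q\le\sum_iz_i+\sum_{i,j}(u_j+q_i)\le3KW.
$$

*Case 2: $u=-\theta<0$.* Put
$$
Z=\sum_j(u_j+\theta)+\sum_iz_i=W-(2K-N)\theta.
$$
All terms of the two sums are nonnegative, so $\sum_ia_ix_i\le\rho cZ$.

If some robot has negative weight, all sinks are occupied, since otherwise it could move to a free sink. At most $(N-K)^+$ robots therefore have negative weight, and each such weight is at least $-\theta$. It follows that
$$
\sum_j\mu_jw_j\ge cZ+\big[c(2K-N)-(\mu_0-c)(N-K)^+\big]\theta.
$$
The bracket is at least $cN$ if $N\le K$, and equals $(\mu_0+c)K-\mu_0N$ otherwise. Hence $\Delta L\le B-\gamma c(Z+N\theta)$. Moreover $y_{ij}\le u_j+q_i\le(u_j+\theta)+z_i+\theta$. Together with $x_i\le z_i$, this gives $Q\le3K(Z+N\theta)$.

In both cases $\Delta L\le B-\gamma cQ/(3K)$. Summing over epochs shows that the average backlog at the starts of epochs is at most $3KB/(\gamma c)$. Within an epoch the backlog rises by at most $Nc/2$. The claim now follows from the bound on $B$ in (4). ∎

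### B. A Rate-Oblivious Benchmark

For comparison we use longest-queue-first service [6], with a routine analysis. Split the robots into two teams, of sizes $k_1=\lceil N/2\rceil$ and $k_2=\lfloor N/2\rfloor$. The teams collect in alternate epochs. The collecting team goes to the longest source queues and takes at most $c$ per robot, while the other team delivers everything it holds. We call this the *two-team policy*.

**Lemma 3.** *At load at most $\rho$, the two-team policy has $\bar Q\le5Kc/(1-\rho)$.*

*Proof.* At the start of an epoch in which the first team collects, let $S_k$ be the sum of the $k$ largest source backlogs. By (1), $2\sum_ia_ix_i\le\rho c(S_{k_1}+S_{k_2})$. In one epoch, $\sum_ia_ix_i$ rises by at most $\sum_ia_i^2\le Nc^2/2$, and $S_{k_2}$ falls by at most $k_2c$. The change in $\frac12\sum_ix_i^2$ over two epochs is therefore at most
$$
2Nc^2-(1-\rho)c(S_{k_1}+S_{k_2})\le2Nc^2-(1-\rho)c\frac NK\sum_ix_i.
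$$
So the average of $\sum_ix_i$ at these times is at most $2Kc/(1-\rho)$. The robots then hold at most $Kc$, and at most $2Kc$ arrives in two epochs. ∎

## VI. Delay Scaling with Network Size

Fix $R$, $v$, $T$ and $d$. Let $D^*(K,N,\rho)$ be the supremum of $D$ over placements, rate vectors of load at most $\rho$, and runs of CBMF. The preceding results combine into the following classification.

**Theorem 6.** *Fix $\rho\in(0,1)$ and $\beta\in(0,2]$, and let $N=\lfloor\beta K\rfloor$ with $K\to\infty$.*

*(a) If $\beta=2$, or if $\beta\ge1$ and $\rho\le1/2$, then $D^*(K,N,\rho)\le3T$.*

*(b) In every other case $D^*(K,N,\rho)=\Omega(K)$. This is attained on instances with $\sum_i\lambda_i=\Theta(K)$, on which the two-team policy has delay $O(1)$.*

*(c) If $\beta<1+c/\mu_0$, and in particular if $\beta<2-\frac{d}{vT}$, then CBMF has delay $O(K)$ on all instances of load at most $\rho$ with $\sum_i\lambda_i=\Theta(K)$.*

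*Proof.* Part (a) follows from Theorem 1, which gives $Q(t)\le3T\sum_i\lambda_i$ at all times. For part (b), use Theorem 3 if $\beta<1$, and Theorem 4 if $1\le\beta<2$ and $\rho>1/2$. In both cases $n=\Theta(K)$ and the total traffic is $\Theta(K)$, so Lemma 3 gives the comparison. Part (c) follows from Theorem 5, since $\gamma$ stays bounded away from zero. ∎

Poor delay under backpressure has been studied in other settings. The closest results differ from Theorem 6 as follows.

- Bui, Srikant and Stolyar [7] showed how backlog builds up along long routes. For a tandem of unit-rate exponential servers with Poisson input, Stolyar [8] found a sharp threshold at load $1/4$ between bounded and growing queues. That is the closest precedent we know for a threshold of our kind. There the growth comes from route length, whereas here every route has two hops.

- In the last packet problem, treated by Ji, Joo and Shroff [9], a short queue starves because its flow has stopped. Our leftovers starve because they too have small weight, but their flows never stop. CBMF creates order $NK$ of them from an empty network under constant input.

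- Alresaini et al. [10] address the large light-load delay of backpressure under uncontrolled mobility, where a relay must wait to meet a destination. Here any robot can reach any sink within one epoch, and Lemma 3 shows that the delay is avoidable.

**Remark 3.** Our lower bounds concern the average $D$, and they do not say that a typical packet is slow. In Theorems 3 and 4 the excess comes from a finite amount of data that is never delivered. The bounds also measure storage. In Theorem 2 every robot eventually holds at least $(N-1)c/3$ at all times, whereas under the two-team policy no robot holds more than $c$.

## VII. Conclusions

For constant fluid traffic started from empty, and for each fixed ratio of robots to flows, we have determined when CBMF guarantees a delay independent of network size. It does so with two robots per flow, or with at least one robot per flow up to half load. Otherwise its worst-case delay grows at least linearly, and for $K\ge4N$ at load near $0.9$ no deterministic rate-oblivious tie-breaking rule prevents this.

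Several questions remain open. We do not know the corresponding classification for the best tie-breaking rule, or for random arrivals. At load at most one half, our bounds do not decide the case in which $K-N$ is a positive constant. Above half load, we have no upper bound for $(1+c/\mu_0)K\le N<2K$.

## References

[1] M. Grossglauser and D. N. C. Tse, "Mobility increases the capacity of ad hoc wireless networks," *IEEE/ACM Trans. Networking*, 2002.

[2] S. Wang, A. Gasparri and B. Krishnamachari, "Robotic message ferrying for wireless networks using coarse-grained backpressure control," arXiv:1308.2923, 2013.

[3] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, 1992.

[4] S. Wang, A. Gasparri and B. Krishnamachari, journal version of [2], *IEEE Trans. Mobile Computing*, doi:10.1109/TMC.2016.2557786.

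[5] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*, Morgan & Claypool, 2010.

[6] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Information Theory*, 1993.

[7] L. Bui, R. Srikant and A. L. Stolyar, "Novel architectures and algorithms for delay reduction in back-pressure scheduling and routing," *IEEE INFOCOM Mini-Conference*, 2009.

[8] A. L. Stolyar, "Large number of queues in tandem: Scaling properties under back-pressure algorithm," arXiv:1002.3940.

[9] B. Ji, C. Joo and N. B. Shroff, "Delay-based back-pressure scheduling in multihop wireless networks," arXiv:1011.5674.

[10] M. Alresaini, M. Sathiamoorthy, B. Krishnamachari and M. J. Neely, "Backpressure with adaptive redundancy (BWAR)," arXiv:1108.4063.
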